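# Learning curves of kernel classifiers for manifold data, and the teacher they select

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian covariate model predicts a learning curve from the covariance of the features and a choice of teacher. In classification many teachers give the same labels, and Loureiro et al. asked whether one of them makes the prediction accurate on realistic data. We answer this question for kernel classifiers on data that lie on a manifold and are split by a smooth decision boundary. First, we compute the true learning curve. For Laplace and Matérn kernels, and for losses that include the logistic loss and the hard margin, we prove exact asymptotic formulas for the training loss and the generalisation error, with no Gaussian assumption. The student selects one teacher, the unique minimiser of a convex functional. Both errors are integrals over the decision boundary of universal functions, which come from an optimisation problem on a Poisson process. Second, we prove that no teacher reproduces this curve on Gaussian features. Whatever the labels, Gaussian features with the correct covariance are learned polynomially more slowly.

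## 1 Introduction

Loureiro, Gerbelot, Cui, Goldt, Krzakala, Mézard and Zdeborová [1] predict learning curves by replacing the teacher and student features with Gaussian vectors of the same covariance. For ridge regression this works on real data, and the choice of teacher is irrelevant. For classification it fails in their experiments, and the choice matters: two teachers with the same sign give the same labels but different predictions. Their paper ends by asking whether some choice of teacher does better.

A negative answer requires control of all teachers at once. A useful answer should also say what replaces the Gaussian formula. We do both, for a fixed kernel and a growing number of samples.

**Model definition —** Inputs $x_1,\dots,x_n$ are drawn independently from a density $p$ on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. The labels are $y=\operatorname{sign}\phi(x)$. The two classes touch along the decision boundary $\Gamma=\mathcal M\cap\{\phi=0\}$, of dimension $m=d-1$.

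The **student** uses a kernel $K$ with reproducing kernel Hilbert space $(H,\|\cdot\|)$ and smoothness exponent $\xi$. The Laplace kernel has $\xi=1$. The student computes

$$
\hat f=\arg\min_{f\in H}\Big[\sum_{i=1}^n\ell\big(y_if(x_i)\big)+\lambda_n\|f\|^2\Big],\qquad \lambda_n=n^{-2\xi/(3m+\xi)} .\tag{1.1}
$$

A constant factor in $\lambda_n$ can be absorbed in $\ell$. The max-margin classifier is the case $\ell=0$ on $[1,\infty)$ and $\ell=\infty$ elsewhere, where $\lambda_n$ plays no role. We study

$$
\mathcal E_{\rm train}=\frac1n\sum_{i}\ell\big(y_i\hat f(x_i)\big),\qquad \mathcal E_{\rm gen}=\mathbb P_x\big(y\hat f(x)\le0\big).
$$

The **main technical contributions** are:

- **(C1)** Theorem 1 gives exact asymptotics for both errors on a general manifold, with a general density and decision boundary.
- **(C2)** The same theorem shows that the rescaled student converges to one particular teacher, characterised by a variational principle.

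**Back to the Gaussian model —** These results have two consequences for the question of [1].

- **(C3)** For the max-margin classifier, the formula involves only two universal constants (Corollary 1).
- **(C4)** No labelling of Gaussian features with the covariance of the kernel features gives even the correct exponent (Theorem 2).

**Related work —** *Kernel classification.* The closest work is by Paccolat, Spigler and Wyart [2]. The max-margin exponent $(d-1+\xi)/(3d-3+\xi)$ and the two length scales used below are theirs. They obtained them by scaling arguments and simulations for flat and spherical boundaries. Our subject is the limit behind this scaling: its existence, its dependence on the data and the loss, and the function that is learned. Cui et al. [3] derived Gaussian-design exponents, non-rigorously, from the equations of [1]. General upper bounds for support vector machines are in [4,5].

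*Gaussian equivalence.* Universality was proved for random features in [6] and under a pointwise normality condition in [7]. Failures and corrections in high dimension are studied in [8,9,10]. A failure of spectral predictions for ridge regression in low dimension appears in [11].

*Methods.* Our proof is a stochastic homogenisation argument in the spirit of [12,13]. Magnifying a minimiser around a random point to obtain a stationary limit follows Sandier and Serfaty [14]. We also use the subdivision scheme of Birman and Solomjak [15] and the leave-one-out idea of Jaakkola and Haussler [16].

## 2 Main technical results

The result combines a local problem, which does not depend on the data, with a global problem that selects the teacher.

**Assumptions —** Write $\mathcal F$ for the unitary Fourier transform. For $j>m$ put $\gamma_j=(2\pi)^{m-j}\int_{\mathbb R^{j-m}}(1+|l|^2)^{-(j+\xi)/2}dl$, and put $\gamma_m=1$.

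- **(A1)** $\mathcal M$ is a compact smooth submanifold, possibly with boundary, and $p$ is continuous and positive on it. The function $\phi$ lies in $C_c^\infty(\mathbb R^D)$. The set $\Gamma$ is non-empty and does not meet $\partial\mathcal M$, and $\nabla_{\mathcal M}\phi\ne0$ on $\Gamma$.
- **(A2)** The kernel is translation invariant, with $\|f\|^2=\int W|\mathcal Ff|^2$. The weight $W$ is continuous and positive, $W(q)\sim\gamma_D|q|^{D+\xi}$ at infinity, and $0<\xi<d-3$.
- **(A3)** The loss $\ell:\mathbb R\to[0,\infty]$ is convex, non-increasing and lower semicontinuous. It satisfies $\ell(0)>0$ and $\ell(u)\le Ce^{-cu}$ for $u\ge1$. It is not affine on any interval where it is finite and positive.

The constant $\gamma_D$ only normalises the kernel. Assumption (A2) covers Matérn kernels of smoothness $\xi/2$ and any bandwidth, in particular the Laplace kernel for $d\ge5$. Assumption (A3) covers the logistic, exponential and squared hinge losses, and the hard margin.

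**The local problem —** Let $Q_L=[-L/2,L/2]^m$ and $Q=Q_1$. A *stationary pair of intensity $\rho$* consists of:

- a Poisson process $\Pi$ of intensity $\rho$ on $\mathbb R^m\times\mathbb R$;
- a continuous random function $G:\mathbb R^m\to\mathbb R$ with $\mathbb EG(0)^2<\infty$.

Their joint law must be invariant under translations of $\mathbb R^m$. With $S_G$ the spectral measure of $G$, define

$$
\mathcal D(G)=\int|q|^{m+\xi}S_G(dq),\qquad
\mathcal L(\Pi,G)=\mathbb E\sum_{(z,\tau)\in\Pi,\ z\in Q}\ell\big(|\tau|+\operatorname{sign}(\tau)G(z)\big).\tag{2.1}
$$

Let $e(\rho)$ be the infimum of the cost $\mathcal D+\mathcal L$ over such pairs.

**Lemma 1.** *(Solution of the local problem)* For every $\rho>0$, the infimum $e(\rho)$ is finite and is attained by a pair $(\Pi,G_\rho)$. This pair is unique in law, and $G_\rho\not\equiv0$. The map $A\mapsto e(1/A)$ is convex and non-increasing.

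Set $e(\infty)=\lim_{\rho\to\infty}e(\rho)$ and

$$
\varepsilon_{\rm train}(\rho)=\mathcal L(\Pi,G_\rho),\qquad \varepsilon_{\rm gen}(\rho)=\rho\,\mathbb E|G_\rho(0)| .
$$

These functions depend only on $(m,\xi,\ell)$.

**The teacher —** The teachers compatible with the labels form the closed convex cone $\mathcal T=\{f\in H: yf\ge0\text{ on }\mathcal M\}$. Each $f\in\mathcal T$ vanishes on $\Gamma$. Its slope $\partial_\perp f\ge0$ across $\Gamma$, taken inside $\mathcal M$, is defined in $L^2(\Gamma)$ by the trace theorem. Put

$$
J(f)=\|f\|^2+\int_\Gamma e\Big(\frac{p}{\partial_\perp f}\Big),\qquad \beta=\frac{m+\xi}{3m+\xi}.\tag{2.2}
$$

**Theorem 1.** *(Exact asymptotics for manifold data)* Under (A1)–(A3), $J$ has a unique minimiser $f_\star$ on $\mathcal T$, and $\rho_\star=p/\partial_\perp f_\star$ is finite almost everywhere. As $n\to\infty$,

$$
n^\beta\mathcal E_{\rm train}\xrightarrow{P}\int_\Gamma\varepsilon_{\rm train}(\rho_\star),\qquad
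n^\beta\mathcal E_{\rm gen}\xrightarrow{P}\int_\Gamma\varepsilon_{\rm gen}(\rho_\star)\in(0,\infty).\tag{2.3}
$$

Moreover $n^{-\beta}\hat f\to f_\star$ in probability, weakly in $H$ and uniformly on $\mathcal M$, and

$$
n^{-2\beta}\|\hat f\|^2\xrightarrow{P}\|f_\star\|^2+\int_\Gamma\mathcal D(G_{\rho_\star}).\tag{2.4}
$$

*Proof*: see Appendix B, which also proves Lemma 1.

The student is $n^\beta f_\star$ plus a rapidly varying correction that fits the samples closest to $\Gamma$. The proof identifies the law of this correction near a typical boundary point as that of $G_{\rho_\star}$. The correction displaces the learned boundary, and the displacement gives (2.3). It also carries a fixed share of the norm, which is the second term of (2.4).

## 3 Applications of the boundary model

### 3.1 Max-margin classification

For the hard margin, rescaling $z$ shows that $G_\rho$ has the law of $G_1(\rho^{1/m}\,\cdot)$. Put $a=1+\xi/m$, $e_1=e(1)$ and $g_1=\mathbb E|G_1(0)|$. Both constants are positive, since a constant $G$ has infinite loss. They depend only on $d$ and $\xi$.

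**Corollary 1.** *(Max-margin learning curve)* For the max-margin classifier,

$$
f_\star=\arg\min_{f\in\mathcal T}\Big[\|f\|^2+e_1\int_\Gamma\Big(\frac p{\partial_\perp f}\Big)^{a}\Big],\qquad
n^\beta\mathcal E_{\rm gen}\xrightarrow{P}g_1\int_\Gamma\frac p{\partial_\perp f_\star}.
$$

The squared cosine of the angle in $H$ between $\hat f$ and $f_\star$ converges in probability to $\beta$.

*Proof.* The scaling gives $e(\rho)=e_1\rho^a$ and $\varepsilon_{\rm gen}(\rho)=g_1\rho$. By (2.4) and weak convergence, the squared cosine tends to $\|f_\star\|^2/J(f_\star)$. The function $u\mapsto J(uf_\star)$ is minimal at $u=1$, so this ratio equals $a/(a+2)=\beta$. ∎

### 3.2 Generated data and learned teachers

Theorem 1 applies when the inputs come from a generator that smoothly embeds a compact latent manifold, and the labels come from a smooth network for which $0$ is a regular value. Here $d$ is the latent dimension.

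The labelling network enters only through its sign, and the density only through its values on $\Gamma$. One can therefore change $p$ away from $\Gamma$, and with it the feature covariance, without changing (2.3).

### 3.3 Is there a Gaussian teacher?

Let $\Omega$ be the covariance operator, centred or not, of the feature vector $K(x,\cdot)\in H$. The model of [1] replaces this vector by $v\sim\mathcal N(0,\Omega)$ and generates the label from a teacher field jointly Gaussian with $v$. We allow any label.

**Theorem 2.** *(No teacher reproduces the learning curve)* Assume (A1)–(A3). Let $(v,y)$ have any joint law, possibly depending on $n$, with $v\sim\mathcal N(0,\Omega)$ and $y\in\{\pm1\}$. Let $\hat w$ minimise $\sum_i\ell(y_i\langle w,v_i\rangle)+\lambda_n\|w\|^2$ on $n$ independent samples. For every $\delta>0$, with probability tending to one,

$$
\mathbb P_{v,y}\big(y\langle\hat w,v\rangle\le0\big)>n^{-\beta_G-\delta},\qquad \beta_G=\frac{d+\xi}{3d+\xi}<\beta .
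$$

*Proof*: see Appendix C.

Both exponents have the form $b/(b+2)$ predicted in [3] for eigenvalues decaying like $j^{-b}$. The Gaussian model uses the spectrum of the kernel on $\mathcal M$, for which $b=1+\xi/d$. The true curve uses its spectrum on $\Gamma$, for which $b=1+\xi/m$. The gap

$$
\beta-\beta_G=\frac{2\xi}{(3d+\xi)(3d-3+\xi)}
$$

is small for large $d$, so it would be hard to detect in experiments.

**Limitations —** The results concern noiseless labels and a fixed kernel as $n\to\infty$. They do not address the proportional limit with finitely many features. For finite losses we treat only the ridge scaling in (1.1), and (A3) excludes the hinge loss with finite cost. The functions $e$, $\varepsilon_{\rm train}$ and $\varepsilon_{\rm gen}$ are characterised variationally, and we have no closed form for them.

## A Main result from a scaling argument

This appendix is heuristic and follows [2]. The proof uses only the definitions (A.1).

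If the student has slope $1/\Delta$ across $\Gamma$, only samples within distance $\Delta$ of $\Gamma$ matter. Their spacing $r$ along $\Gamma$ satisfies $n\Delta r^m=1$. Fitting each of these $r^{-m}$ samples with a bump of radius $r$ costs $r^{-\xi}$ in squared norm, while the slope costs $\Delta^{-2}$. Balancing the two costs gives

$$
r=n^{-2/(3m+\xi)},\qquad\Delta=n^{-\beta},\qquad n\Delta r^m=1,\qquad\Delta^2=r^{m+\xi},\qquad\lambda_n=r^\xi.\tag{A.1}
$$

In these units the samples look like a Poisson process, which leads to (2.1).

## B Rigorous proof of the main result

With the scales (A.1), $\hat f$ minimises

$$
\mathcal R_n(f)=\Delta^2\|f\|^2+r^m\sum_i\ell\big(y_if(x_i)\big).
$$

We call the argument of $\ell$ the *margin*. Constants $C,c>0$ do not depend on $n$. Write $\ell'$ for any subgradient. By (A3) there is $u_1\in(0,1)$ such that

$$
\ell(u)\ge c(1+|u|)\ \text{ and }\ \ell'(u)\le-c\quad(u\le u_1),\qquad|\ell'(u)|\le Ce^{-cu}\quad(u\ge2).\tag{B.1}
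$$

We prove matching upper and lower bounds on $\mathcal R_n(\hat f)$. The equality case then identifies the limit of the student.

### B.1 Theoretical toolbox

For $j\in\{m,d,D\}$ write $\sigma_j=(j+\xi)/2=N+\theta$, with $N$ an integer and $0\le\theta<1$. For $O\subset\mathbb R^j$, let $[u]_O^2$ be a constant multiple of

$$
\int_O|\nabla^Nu|^2\quad(\theta=0),\qquad\iint_{O\times O}\frac{|\nabla^Nu(x)-\nabla^Nu(x')|^2}{|x-x'|^{j+2\theta}}\quad(\theta>0).
$$

The constant is chosen so that $[u]^2:=[u]^2_{\mathbb R^j}=\gamma_j\int|q|^{j+\xi}|\mathcal Fu|^2$. We use the following standard facts [17,18].

- **(S1)** $[u]_O^2$ is superadditive over disjoint sets and lower semicontinuous under uniform convergence. It scales as $[u(\varrho\,\cdot)]_O^2=\varrho^\xi[u]^2_{\varrho O}$.
- **(S2)** On the unit cube $O$ there is a polynomial $P$ of degree less than $\sigma_j$ with $\|u-P\|_{H^{\sigma_j}(O)}\le C[u]_O$. The space $H^{\sigma_j}(O)$ embeds compactly in $C^{0,\vartheta}(O)$ for some $\vartheta\in(0,1)$.
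- **(S3)** $H=H^{\sigma_D}(\mathbb R^D)$ restricts boundedly onto $H^{\sigma_d}(\mathcal M)$ and $H^{\sigma_m}(\Gamma)$. The derivative $\partial_t$ maps $H^2(\mathbb R^m\times\mathbb R_t)$ boundedly into $C_b(\mathbb R_t;L^2(\mathbb R^m))$.

By (A2), $\sigma_d>2$. Thus weak convergence in $H$ implies strong convergence in $H^2(\mathcal M)$.

**Lemma 2.** *(Sharp trace inequality)* If $U\in H$ has trace $g$ on $\mathbb R^m\times\{0\}$, then $[g]\le[U]$. For $g\in C_c^\infty(\mathbb R^m)$, the infimum of $[U]$ over $U\in C_c^\infty(\mathbb R^D)$ with trace $g$ equals $[g]$.

*Proof.* We have $\mathcal Fg(q)=(2\pi)^{(m-D)/2}\int\mathcal FU(q,l)\,dl$. For $\epsilon\ge0$, Cauchy–Schwarz in $l$ gives

$$
\int(\epsilon+|q|^2)^{\sigma_m}|\mathcal Fg|^2\le\gamma_D\iint(\epsilon+|q|^2+|l|^2)^{\sigma_D}|\mathcal FU|^2 .
$$

Taking $\epsilon=0$ proves the inequality.

For $\epsilon>0$, equality holds when $\mathcal FU(q,\cdot)$ is proportional to $(\epsilon+|q|^2+|l|^2)^{-\sigma_D}$. If $g\in C_c^\infty$, this $U$ and all its tangential derivatives lie in $H$. Cut it off outside a large ball and mollify it in the normal variables. The trace changes by some $g'\in C_c^\infty$ that is small in any prescribed Sobolev norm. Subtracting $g'$ times a fixed normal cutoff restores the trace. Finally let $\epsilon\to0$. ∎

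**Lemma 3.** *(Localisation)* Let $u_n\to0$ weakly in $H$. Let $\chi_k\in C_c^\infty(\mathbb R^D)$ be finitely many functions with $\sum\chi_k^2\le1$. Suppose each is supported in the range of a smooth $(1+\eta)$-bi-Lipschitz diffeomorphism $\Psi_k$ between open sets, where $\eta\le1$. Then

$$
\sum_k[(\chi_ku_n)\circ\Psi_k]^2\le(1+C\eta)\|u_n\|^2+o(1),
$$

with $C$ depending only on $D$ and $\xi$.

*Proof.* Put $v_n=\nabla^Nu_n$. By the chain rule and Rellich's theorem,

$$
\nabla^N\big((\chi_ku_n)\circ\Psi_k\big)=(E_kv_n)\circ\Psi_k+o(1)\quad\text{in }H^\theta,
$$

where $E_k$ is a smooth matrix field of norm at most $(1+\eta)^N|\chi_k|$.

If $\theta>0$, then $v_n\to0$ in $L^2_{\rm loc}$. In the double integral we may therefore discard the term containing $E_k(x)-E_k(x')$, as well as the pairs with one point outside the chart. In both cases, changing variables and summing over $k$ gives the bound $(1+C\eta)[u_n]_O^2+o(1)$ for a large ball $O$.

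Finally choose $R$ with $\gamma_D|q|^{D+\xi}\le(1+\eta)W(q)$ for $|q|>R$. The part of $u_n$ with frequencies below $R$ tends to zero in $C^\infty(\bar O)$. Hence $[u_n]_O^2\le(1+\eta)\|u_n\|^2+o(1)$. ∎

**Lemma 4.** *(Pinning)* There is an integer $N_0$ with the following property. Cut a cube $q\subset\mathbb R^m$ of side $\varrho$ into $N_0^m$ equal subcubes. For every continuous $g$ there are a subcube and a sign $\varsigma$ such that, on that subcube,

$$
\varsigma g\le-\tfrac12\sup_q|g|+C\varrho^{\xi/2}[g]_q .
$$

*Proof.* By (S1) and (S2), $g$ is uniformly within $C\varrho^{\xi/2}[g]_q$ of a polynomial $P$ of bounded degree. By Markov's inequality for polynomials, if $N_0$ is large then $P$ oscillates by at most $\frac12\sup_q|P|$ on each subcube. Take the subcube where $|P|$ is maximal. ∎

Fix a smooth bump $0\le\Theta\le1$ supported in the unit ball of $\mathbb R^j$, with $\Theta(0)=1$. For disjoint balls $B(x_i,\varrho_i)$ with $\varrho_i\le1$,

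$$
\Big\|\sum_ic_i\,\Theta\Big(\frac{\cdot-x_i}{\varrho_i}\Big)\Big\|^2_{H^{\sigma_j}}\le C\sum_ic_i^2\varrho_i^{-\xi}.\tag{B.2}
$$

Indeed, for an integer order $k$ the bound $C\sum c_i^2\varrho_i^{j-2k}$ follows from disjointness, and interpolation gives (B.2).

**Lemma 5.** *(Repairing samples)* Let $I_T=\{i:|\phi(x_i)|\le T\Delta\}$. For any random $\mathcal B\subset I_T$ there is $h\in H$ with $|h|\le1$ and $h(x_i)=y_i\mathbf 1_{\mathcal B}(i)$ on $I_T$, such that

$$
\Delta^2\,\mathbb E\|h\|^2\le C_T\big(r^m\mathbb E|\mathcal B|\big)^c .
$$

*Proof.* Let $\varrho_i$ be half the distance from $x_i$ to the nearest other sample of $I_T$, capped at $r$. Use (B.2) with $c_i=y_i\mathbf 1_{\mathcal B}(i)$. Given $x_i$, for $u\le1$,

$$
\mathbb P(\varrho_i<ur)\le Cn(ur)^mT\Delta=CTu^m .
$$

Choose $k>1$ with $k\xi<m$. Then $r^m\mathbb E\sum_{I_T}(\varrho_i/r)^{-k\xi}\le C_T$, and Hölder's inequality concludes. ∎

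Take $T=2$ and $\mathcal B=I_2$. The function $\phi/\Delta+h$ has margins at least $\max(1,|\phi(x_i)|/\Delta-1)$. Therefore

$$
\mathbb E\,\mathcal R_n(\hat f)\le C.\tag{B.3}
$$

### B.2 Study of the local problem

For a stationary continuous field, $L^{-m}\mathbb E[G]^2_{Q_L}$ is non-decreasing in $L$. Its limit is $\mathcal D(G)$ when $\mathbb EG(0)^2<\infty$. We use this limit to define $\mathcal D$ without the second-moment condition.

*Proof of Lemma 1.*

**A moment bound.** Let $T$ be the least positive integer with the following property: for all $M\ge T$, each of the $N_0^m$ subcubes of $Q$ carries at least $\rho M/(2N_0^m)$ points of each sign with $|\tau|\le M$. This variable has an exponential tail.

Let $S=\sup_Q|G|$. If $S\ge8T$ and $S\ge4C[G]_Q$, then Lemma 4 gives $c\rho S$ points with margin at most $-S/8$. By (B.1) their total loss is at least $c\rho S^2$. Hence

$$
\mathbb E\sup_Q|G|^2\le C_\rho(1+\mathcal D+\mathcal L).\tag{B.4}
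$$

In particular, finite cost implies the second-moment condition.

**Existence.** For $T\ge3$, let $G^T$ be a sum of disjoint bumps equal to $\operatorname{sign}\tau$ at the points with $|\tau|\le T$. Choose the radii as in Lemma 5, capped at $1$. The cost of $G^T$ is finite by (B.2), since $\xi<m$. A minimising sequence is tight by (B.4) and (S2). Both $\mathcal D$ and $\mathcal L$ are lower semicontinuous under convergence in law, by (S1) and Fatou's lemma. So a minimiser exists.

**The minimiser is not zero.** Suppose $G=0$ has finite cost. By (B.1), replacing it with $\epsilon G^T$ changes the cost by at most $-c\epsilon+Ce^{-cT}\epsilon+C_T\epsilon^2$. This is negative for large $T$ and small $\epsilon$.

**Uniqueness.** Couple two minimisers $G,G'$ independently given $\Pi$. This coupling is stationary. Their midpoint $\bar G$ cannot have smaller cost. So $\mathcal D(G-G')=0$, and at every point of $\Pi$ the loss is affine between the two margins. The first fact says that $G-G'$ is a random constant $\Xi$.

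On $\{\Xi\ne0\}$, (A3) forces the loss to vanish at both margins of every point. With $u_0=\min\{\ell=0\}>0$, all margins of $\bar G$ are then at least $u_0+|\Xi|/2$. On this event, multiply $\bar G$ by $u_0/(u_0+|\Xi|/2)$. The pair stays stationary and its loss there stays zero. The energy decreases strictly unless $\bar G$ is constant on the event. A constant cannot have all margins at least $u_0$. Hence $\Xi=0$ almost surely.

**Convexity.** Write a process of intensity $1/A$ as the image of a unit-intensity process under $s\mapsto As$. The margins become $A|s|+\operatorname{sign}(s)G(z)$. The cost is then jointly convex in $(A,G)$ and non-increasing in $A$. Coupling minimisers as above proves the claim. ∎

It follows that $J$ is strictly convex, coercive and lower semicontinuous on $\mathcal T$, with $J(\phi)<\infty$. It therefore has a unique minimiser $f_\star$. Put $J_\star=J(f_\star)$.

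**Lemma 6.** *(A finite cell)* For all $\rho,\eta>0$ there are $L$ and a random triple $(\Pi,U,\mathcal B)$ with the following properties.

- $\Pi$ is Poisson of intensity $\rho$ on $Q_L\times\mathbb R$.
- $U$ takes finitely many values in $C_c^\infty(\mathbb R^D)$, its trace is supported in the interior of $Q_L$, and $\mathbb EU=0$.
- $\mathcal B\subset\Pi\cap\{|\tau|<1\}$ and $\mathbb E|\mathcal B|\le\eta L^m$.

Moreover,

$$
\mathbb E\Big[[U]^2+\sum_{\Pi}\ell\big((1+\eta)|\tau|+\operatorname{sign}(\tau)U(z,0)+\mathbf 1_{\mathcal B}\big)\Big]\le(e(\rho)+\eta)L^m.
$$

*Proof.* Fix a small $\eta'$. Take a smooth $0\le\chi\le1$ supported in the interior of $Q$, with $|Q\cap\{\chi<1\}|\le\eta'$. Let $G=G_\rho$ and $g=\chi(\cdot/L)G$. By dominated convergence,

$$
L^{-m}\mathbb E[g]^2=\iint|q+l/L|^{m+\xi}|\mathcal F\chi(l)|^2\,dl\,S_G(dq)\le\mathcal D(G)+\eta'
$$

for some large $L\ge1$.

Let $(g_j)$ be a sequence that is $H^{\sigma_m}$-dense among the smooth functions supported in the interior of $Q_L$. Lemma 2 gives extensions $U_j$ with $[U_j]^2\le[g_j]^2+\eta'$. Let $j$ be the first index such that

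$$
[g_j]^2\le[g]^2+\eta',\qquad\|g-g_j\|_\infty\le\eta\min_\Pi|\tau| .
$$

If $j\le j_0$, take $U=U_j$. Otherwise take $U=0$ and replace $\chi$ by $0$. Let $\mathcal B$ consist of the points with $|\tau|<1$ and $\chi(z/L)<1$.

Consider a point whose margin under $G$ is $u$. If $\chi(z/L)=1$, its new margin is at least $u$. Otherwise its new margin is at least $\min(u,\max(1,|\tau|))$. For large $j_0$, both $\mathbb E|\mathcal B|$ and the expected extra loss are therefore at most $C_\rho\eta'L^m$. Finally, replace $(\tau,U)$ by $(-\tau,-U)$ with probability $1/2$. This makes $\mathbb EU=0$. ∎

### B.3 Coordinates and the upper bound

Cover $\Gamma$ by finitely many charts $\Psi(z,t,w)$ of $\mathbb R^D$, with $z\in\mathbb R^m$ and $t\in\mathbb R$, chosen as follows.

- The map $\psi=\Psi(\cdot,0,0)$ parametrises $\Gamma$ and preserves volume.
- $\mathcal M=\{w=0\}$, and $t\mapsto\Psi(z,t,0)$ is the unit-speed geodesic normal to $\Gamma$, with $y=\operatorname{sign}t$.
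- On $\Gamma$, the derivatives in $t$ and $w$ are orthonormal and normal to $\Gamma$.

Let $B_z=(D\psi^\top D\psi)^{-1/2}$. Then $\det B_z=1$ and $D\psi\,B_z$ is an isometry. The density of $x$ in the coordinates $(z,t)$ is continuous, and equals $p(z):=p(\psi(z))$ at $t=0$. Fix smooth cutoffs $\varpi$, one supported in each chart, with $\sum\varpi^2\le1$ and equality near $\Gamma$.

**Proposition 1.** *(Upper bound)* For every $M$, $\limsup\mathbb E\min(\mathcal R_n(\hat f),M)\le J_\star$.

*Proof.*

**Step 1: a regular teacher.** Mollify each $\varpi^2f_\star$ in the variable $z$ of its chart. This preserves the sign condition and converges in $H$. By (S3), the result is $C^1$ on $\mathcal M$ near $\Gamma$. Then add a small multiple of $\phi$. Since $e$ is continuous and monotone, we obtain $f\in\mathcal T$ that is $C^1$ near $\Gamma$, satisfies $|f|\ge c|\phi|$, and has $J(f)$ arbitrarily close to $J_\star$.

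**Step 2: cells.** Fix $0<4\eta\le\epsilon$. Cover all but measure $\eta$ of $\Gamma$ by finitely many disjoint small coordinate cubes $V$. On each, let $B_V$ be one value of $B_z$, and put

$$
A_V=\min_V\partial_\perp f,\qquad\rho_V=(1+2\eta)\max_Vp/A_V .
$$

Choose the cubes so small that $D\psi\,B_V$ is within $\eta$ of an isometry and

$$
\sum_V|V|\,e(\rho_V)\le\int_\Gamma e(p/\partial_\perp f)+o_\eta(1).
$$

With probability tending to one, the sample is contained in a Poisson sample of mean size $(1+\eta)n$. Map the points of the latter with $z\in V$ and $|t|\le\sqrt r$ to

$$
(\zeta,\tau)=(B_V^{-1}z/r,\ A_Vt/\Delta).
$$

For large $n$ their intensity is at most $\rho_V$. Add independent points to make it exactly $\rho_V$.

Fill $B_V^{-1}V/r$, up to a vanishing fraction, with cells $\zeta_k+Q_L$, where $L$ comes from Lemma 6. Independently in each cell, draw $(U_k,\mathcal B_k)$ from its conditional law given the points. Define

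$$
u_k(\Psi(z,t,w))=U_k\big(B_V^{-1}z/r-\zeta_k,\ t/r,\ w/r\big),\qquad f_1=\frac{(1+\epsilon)f}\Delta+\sum_ku_k .
$$

**Step 3: the norm.** After dilation by $1/r$, the function $u_k$ is asymptotically, in $C_c^\infty$, the composition of $U_k$ with a linear near-isometry. There are finitely many profiles. So (A2) gives $r^\xi\|u_k\|^2\le(1+C\eta)[U_k]^2+o(1)$, uniformly in $k$. The $u_k$ are independent and centred, so all cross terms vanish in expectation:

$$
\Delta^2\mathbb E\|f_1\|^2\le(1+\epsilon)^2\|f\|^2+(1+C\eta)\,r^m\sum_k\mathbb E[U_k]^2+o(1).
$$

**Step 4: the loss.** The function $\sum u_k$ is supported within $O(r)$ of $\Gamma$. Its Lipschitz constant is $O(1/r)=o(1/\Delta)$. For large $n$, a sample in cell $k$ therefore has margin under $f_1$ at least

$$
(1+\eta)|\tau|+\operatorname{sign}(\tau)U_k(\zeta-\zeta_k,0)+\frac{\epsilon|f(x)|}{2\Delta}.
$$

Every other sample has margin at least $(1+\epsilon/2)|f(x)|/\Delta$.

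Let $\mathcal B$ consist of the samples in $\bigcup\mathcal B_k$ and of the samples outside the cells with $|f|<\Delta$. Then $r^m\mathbb E|\mathcal B|\le C\eta+o(1)$. Choose $T$, independent of $\eta$, such that $\mathcal B\subset I_T$ and $\epsilon|f|\ge2\Delta$ at the samples outside $I_T$. Add to $f_1$ the function $h$ of Lemma 5.

In each cell the loss is now bounded by the sum in Lemma 6. Each other sample has loss at most $\ell(\max(1,|f|/\Delta))$. Together, these other samples contribute $C\eta+o(1)$ to $\mathcal R_n$ in expectation.

On the event that the Poisson sample contains the true one, we obtain

$$
\limsup\mathbb E\,\mathcal R_n(f_1+h)\le(1+\epsilon)^2\|f\|^2+\int_\Gamma e(p/\partial_\perp f)+o_\eta(1).
$$

Let $\eta\to0$, then $\epsilon\to0$, then $J(f)\to J_\star$. ∎

### B.4 Estimates near a boundary point

A *base point* is a chart together with a coordinate $z_0$. Give base points the measure $\mu$ equal to $\varpi(\psi(z_0))^2dz_0$ in each chart. Its image on $\Gamma$ is the surface measure. Let $\kappa=r/\Delta$, which grows like a power of $n$. Define

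$$
F_n(z,z_d)=\hat f\big(\Psi(z_0+rz,rz_d,0)\big),\qquad G_n=F_n(\cdot,0),\qquad\Pi_n=\Big\{\Big(\frac{z_i-z_0}r,\frac{t_i}\Delta\Big)\Big\},
$$

where $(z_i,t_i)$ are the coordinates of the samples in the chart.

The *box* of $z_0$ is the part of $\mathcal M$ that corresponds to $(z,z_d)\in\tilde Q=[-\frac12,\frac12]^d$. We attach four numbers to it:

- the local energy $X=[F_n]^2_{\tilde Q}+[G_n]^2_Q$;
- the total loss $\Lambda$ of the samples in the box;
- the mean slope $A_n=\int_{\tilde Q}\kappa^{-1}\partial_dF_n$;
- the error $Z=n\,\mathbb P_x(x\in\text{box},\ y\hat f(x)\le0)$.

A point with $|t|\le r/2$ lies in boxes of total measure $(1+o(1))r^m$. Hence

$$
\int\Lambda\,d\mu\le(1+o(1))\frac{\mathcal E_{\rm train}}\Delta,\qquad
\int Z\,d\mu=\frac{1+o(1)}\Delta\,\mathbb P_x\big(y\hat f\le0,\ |t|\le r/2\big).\tag{B.5}
$$

**Lemma 7.** *(Local expansion)* There are $c_0>0$ and a function $\delta(z_0)\ge0$ such that

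$$
|F_n(z,s/\kappa)-G_n(z)-A_ns|\le\delta(1+|s|)\qquad(z\in Q,\ |s|\le\kappa/2),\tag{B.6}
$$

and $\int(X+\Lambda+n^{c_0}\delta^2)\,d\mu\le C\mathcal R_n(\hat f)$. If $\Delta\hat f\to f$ weakly in $H$, then $A_n\to\partial_\perp f$ in $L^2(\mu)$.

*Proof.* By (S1), (S3) and Fubini, $\int X\,d\mu\le Cr^{m+\xi}\|\hat f\|^2=C\Delta^2\|\hat f\|^2$.

The function $\kappa^{-1}\partial_dF_n$ is $\Delta\,\partial_t(\hat f\circ\Psi)$ in rescaled variables. Together with (S3), this gives the last claim. Let $E$ be its $L^2(\tilde Q)$ distance to $A_n$. Poincaré's inequality gives

$$
\int E^2d\mu\le Cr\Delta^2\|\hat f\|^2_{H^2(\mathcal M)} .
$$

By (S2), $F_n=P+R$ with $\|R\|_{H^1}+\|R\|_{C^{0,\vartheta}}\le CX^{1/2}$. All norms on polynomials of bounded degree are equivalent, so

$$
\sup_{\tilde Q}|\kappa^{-1}\partial_dP-A_n|\le C(E+X^{1/2}/\kappa).
$$

Thus (B.6) holds with $\delta=C(E+\kappa^{-\vartheta}X^{1/2})$. ∎

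We next quantify how evenly the samples are spread. Fix a small $c_1>0$. Let $T_j$ be the least positive integer with the following property: for all $M\in[T_j,\kappa/2]$, each cube of side $2^{-j}/N_0$ in the grid partition of $Q$ carries at least $c_1M2^{-jm}$ points $(z,s)\in\Pi_n$ of each sign with $|s|\le M$.

Chernoff's bound and a union bound over the cubes and over dyadic $M$ give

$$
\mathbb P(T_j>u)\le C2^{jm}e^{-cu2^{-jm}}\qquad(u\ge2^{jm}).
$$

So $T_*=\sup_j2^{-j(m+\xi/2)}T_j$ has all moments bounded, uniformly in $n$ and $z_0$.

Call $z_0$ *regular* if $X,\Lambda,T_*\le n^{c_2}$ and $\delta\le n^{-c_0/4}$, where $c_2>0$ is sufficiently small. By (B.3) and Lemma 7, the irregular points have expected measure $O(n^{-c})$.

**Lemma 8.** *(Local bounds)* For large $n$, at every regular point,

$$
\sup_Q|G_n|\le C\big(X^{1/2}+(|A_n|+1)(T_*+\Lambda)\big).\tag{B.7}
$$

With probability tending to one, $Z\le C\Lambda+Y$ at all base points, where $\mathbb E\int Y^{1+c}d\mu\le C$.

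*Proof.*

**Regular points.** Put $\bar A=\max(A_n,0)+\delta$. Let $j$ satisfy $2^{j(m+\xi)}\le C(1+X)$. Let $q\subset Q$ be a dyadic cube of side $2^{-j}$, and let $\Lambda_q$ be the part of $\Lambda$ coming from samples above $q$. We claim

$$
\tfrac12\sup_q|G_n|-C2^{-j\xi/2}[G_n]_q+\tfrac12u_1\le\bar AM,\qquad M:=T_j+C'2^{jm}\Lambda_q .\tag{B.8}
$$

Regularity gives $M\le\kappa/2$ and $\delta\le u_1/2$. If (B.8) failed, Lemma 4 and (B.6) would give $c_1M2^{-jm}$ samples above $q$ with margin at most $u_1$. For large $C'$, their loss would exceed $\Lambda_q$ by (B.1). This proves the claim. The case $j=0$ gives (B.7).

Now take the least $j\ge0$ with $C2^{-j(m+\xi)/2}X^{1/2}\le u_1/4$, and average (B.8) over $q$. Superadditivity and Cauchy–Schwarz give

$$
\int_Q(1+|G_n|)\le C\bar A\,(T_j+\Lambda).
$$

By regularity, $\delta(T_j+\Lambda)\to0$ uniformly. The inequality therefore forces $A_n\ge2\delta$ and $0<\bar A\le2A_n$. By (B.6), a misclassified point then has $|s|\le2(1+|G_n(z)|)/A_n$. Hence

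$$
Z\le C(T_j+\Lambda)\le C\Lambda+CT_*(1+X)^{(m+\xi/2)/(m+\xi)}.
$$

**Irregular points.** Starting from $\tilde Q$, split each dyadic cube $q$ of side $\varrho$ as long as $\varrho^\xi[F_n]_q^2>c$. At depth $j$, at most $\min(2^{jd},C2^{-j\xi}X)$ cubes are split. So the final partition has at most $C(1+X)^{d/(d+\xi)}$ cubes.

For small $c$, (S2) gives on each final cube a polynomial $P$ with $|F_n-P|\le u_1/2$. The errors in that cube lie in the set $\{yP\le u_1/2\}$. Every sample in this set has margin at most $u_1$.

These sets, over all coordinate cubes and all polynomials of bounded degree, form a class of finite VC dimension. By the relative deviation bound [19], with probability tending to one, every set $S$ in the class satisfies

$$
n\,\mathbb P_x(S)\le2\,\#\{i:x_i\in S\}+C\log n .
$$

Summing over the partition gives $Z\le C\Lambda+C(1+X)^{d/(d+\xi)}\log n$.

**Conclusion.** Let $Y$ be the last term of the bound in each of the two cases. Both powers of $1+X$ are smaller than one. The logarithm occurs only on a set of expected measure $O(n^{-c})$. Hölder's inequality gives the moment bound. ∎

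### B.5 The lower bound and its equality case

**Proposition 2.** *(Identification of the limit)* Consider a deterministic sequence of training sets, with $n\to\infty$, that satisfies two conditions.

- **(a)** The empirical law of the inputs converges to the law of $x$. The law of $(z_0,\Pi_n)$ under $\mu$ converges to that of $(z_0,\Pi)$, where $\Pi$ given $z_0$ is Poisson of intensity $p(z_0)$.
- **(b)** $Z\le C\Lambda+Y$, and $\mathcal R_n(\hat f)+\int(T_*+Y^{1+c})\,d\mu$ is bounded.

Then $\liminf\mathcal R_n(\hat f)\ge J_\star$. If $\mathcal R_n(\hat f)\to J_\star$, all conclusions of Theorem 1 hold along the sequence, with $n^\beta\mathcal E_{\rm gen}$ replaced by $\int Z\,d\mu$.

*Proof.* It suffices to argue along subsequences.

**Step 1: limit objects.** We may assume that $\Delta\hat f\to f$ weakly in $H$, hence uniformly on $\mathcal M$. If $yf<0$ on an open set, then $cn$ samples have negative margin. This contradicts (b), since $nr^m\to\infty$. So $f\in\mathcal T$.

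By Lemma 7 and (b), the variables $X,\Lambda,T_*,A_n$ are tight under $\mu$, and the irregular set has vanishing measure. By (B.7) and (S2), $G_n$ is tight in $C(Q)$.

Moving $z_0$ by $rv$ translates $(\Pi_n,G_n)$ by $v$, and changes $\mu$ by $o(1)$ in total variation. So $G_n$ is tight in $C(\mathbb R^m)$, and every limit $(z_0,\Pi,G)$ is stationary given $z_0$. By Skorokhod's theorem we may assume almost sure convergence, together with $\delta\to0$ and $A_n\to A:=\partial_\perp f(z_0)$. Below, $\mathbb E$ and $\mathcal D$ are conditional on $z_0$.

**Step 2: the loss.** By (B.6) and the lower semicontinuity of $\ell$,

$$
\liminf\Lambda\ge\Lambda_\infty:=\sum_{(z,s)\in\Pi,\ z\in Q}\ell\big(A|s|+\operatorname{sign}(s)G(z)\big).
$$

With (B.5) and Fatou's lemma,

$$
\liminf\frac{\mathcal E_{\rm train}}\Delta\ge\liminf\int\Lambda\,d\mu\ge\int\mathbb E\Lambda_\infty\,d\mu.\tag{B.9}
$$

If $A=0$, the continuity of $G$ gives infinitely many margins below $u_1$, so $\Lambda_\infty=\infty$. Hence $A>0$ almost everywhere.

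For any matrix $B$ of determinant one, the pair $\big(\{(B^{-1}z,As)\},\,G\circ B\big)$ is stationary. Its intensity is $p/A$ and its loss is $\mathbb E\Lambda_\infty$.

**Step 3: the norm.** Put $u_n=\Delta\hat f-f$. Then $\Delta^2\|\hat f\|^2=\|f\|^2+\|u_n\|^2+o(1)$, and $u_n=\Delta\hat f$ on $\Gamma$.

Fix $\eta$. Near $\Gamma$, split each $\varpi^2$ into a sum of squares $\chi_k^2$. Choose the supports so small that $\Psi_k(\zeta,t,w)=\Psi(B_k\zeta,t,w)$ is $(1+\eta)$-bi-Lipschitz there, where $B_k$ is a value of $B_z$ on the support. By Lemma 2, Fubini and (S1),

$$
[(\chi_ku_n)\circ\Psi_k]^2\ge\Delta^2[(\chi_k\hat f)\circ\psi\circ B_k]^2\ge\int L^{-m}\big[(\chi_k\hat f)(\psi(z_0+rB_k\,\cdot))\big]^2_{Q_L}\,dz_0 .
$$

The function inside the last seminorm converges uniformly to $\chi_k(\psi(z_0))\,G\circ B_k$. Apply (S1) and Fatou's lemma, let $L\to\infty$, and sum over $k$ using Lemma 3. This gives

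$$
(1+C\eta)\liminf\|u_n\|^2\ge\sum_k\int\chi_k^2\,\mathcal D(G\circ B_k)\,dz_0 .
$$

The limit has finite cost for almost every $z_0$, so it has a second moment by (B.4). The spectral formula then gives $\mathcal D(G\circ B_k)\ge(1-C\eta)\mathcal D(G\circ B_{z_0})$. Letting $\eta\to0$,

$$
\liminf\Delta^2\|\hat f\|^2\ge\|f\|^2+\int\mathcal D(G\circ B_{z_0})\,d\mu.\tag{B.10}
$$

Adding (B.9) and (B.10) yields

$$
\liminf\mathcal R_n(\hat f)\ge\|f\|^2+\int_\Gamma e(p/A)=J(f)\ge J_\star.
$$

**Step 4: equality.** Suppose $\mathcal R_n(\hat f)\to J_\star$. Then $f=f_\star$. For almost every $z_0$, the pair of Step 2 with $B=B_{z_0}$ minimises the local problem. By Lemma 1, $G\circ B_{z_0}$ has the law of $G_{\rho_\star}$. Also, (B.9) and (B.10) hold as limits and with equality. This proves (2.4) and the formula for the training loss.

Equality in (B.9) and Scheffé's argument give $\Lambda\to\Lambda_\infty$ in $L^1$. By (b), $Z$ is therefore uniformly integrable. By (B.6), the set of misclassified depths $s$ above $z$ has length $|G(z)|/A+o(1)$, uniformly in $z\in Q$. So $Z\to(p/A)\int_Q|G|$ almost surely, and

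$$
\int Z\,d\mu\to\int_\Gamma\rho_\star\,\mathbb E|G_{\rho_\star}(0)| .
$$

The limit is finite by uniform integrability and positive by Lemma 1. ∎

### B.6 Back to the original problem: proof of Theorem 1

It remains to bound the errors outside the boxes and to return to random samples.

**Lemma 9.** *(Errors far from the boundary)* The expected error at distance more than $r/2$ from $\Gamma$ is $o(\Delta)$.

*Proof.* Let $f^+$ minimise (1.1) with one more sample and the same $\lambda_n$. The optimality conditions give

$$
f^+=\sum_i\alpha_iy_iK(x_i,\cdot),\qquad\alpha_i=-\frac{\ell'(y_if^+(x_i))}{2\lambda_n}\ge0 .
$$

The function $2\lambda_n\alpha_{n+1}y_{n+1}K(x_{n+1},\cdot)$ is a subgradient of the $n$-sample objective at $f^+$. By strong convexity, $\|f^+-\hat f\|\le C\alpha_{n+1}$.

Suppose $\hat f$ errs at $x_{n+1}$. Then the margin of $f^+$ there is at most $C\alpha_{n+1}$. If this margin exceeds $u_1$, then $\alpha_{n+1}\ge c$. Otherwise (B.1) gives the same bound. By exchangeability and the proof of (B.3),

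$$
c\,\mathbb E\big[|\phi(x)|\mathbf 1\{y\hat f(x)\le0\}\big]\le\mathbb E\big[\alpha_{n+1}|\phi(x_{n+1})|\big]=\frac{\mathbb E\langle f^+,\phi\rangle}{n+1}\le\frac C{n\Delta}=Cr^m.
$$

In the region considered, $|\phi|\ge cr$. So the expected error is at most $Cr^{m-1}=C\Delta\,r^{(d-3-\xi)/2}=o(\Delta)$. ∎

*Proof of Theorem 1.* At two distinct points of $\Gamma$, the processes $\Pi_n$ converge jointly to independent Poisson processes. Hence the $\mu$-average of any bounded continuous function of $(z_0,\Pi_n)$ has the required limiting mean and vanishing variance. With the law of large numbers, this shows that condition (a) holds in probability. By (B.3) and Lemma 8, condition (b) holds with probability arbitrarily close to one, if its bound is large enough.

Suppose $\mathcal R_n(\hat f)\le J_\star-\epsilon$ had probability bounded away from zero along a subsequence. We could then choose training sets in these events that satisfy (a) and (b), contradicting Proposition 2. Together with Proposition 1, this gives $\mathcal R_n(\hat f)\to J_\star$ in probability.

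The same selection argument now gives each conclusion of Proposition 2 in probability. By (B.5) and Lemma 9, $n^\beta\mathcal E_{\rm gen}-\int Z\,d\mu\to0$ in probability. ∎

## C Gaussian features with arbitrary teachers

This appendix proves Theorem 2, with its own notation. We write $\lesssim$ for an inequality up to a constant times a fixed power of $\log n$.

The embedding $H^{\sigma_d}(\mathcal M)\to L^2(\mathcal M)$ has singular values of order $j^{-\sigma_d/d}$ [18]. By (S3), the eigenvalues of $\Omega$ are therefore of order $j^{-b}$, where $b=1+\xi/d\in(1,2)$. Centring is a rank-one change and does not affect this. Put

$$
k_0=n^{2/(b+2)},\qquad\epsilon=n^{-\beta_G-\delta}=n^{-\delta}k_0/n .
$$

Then $k_0^{b/2}=n/k_0$ and $\lambda_n\le k_0^{1-b}$. We may take $\delta$ so small that $n\epsilon\to\infty$.

**Reduction to a sign teacher —** If no linear classifier has error at most $\epsilon$, there is nothing to prove. Otherwise fix one, and let $\nu\sim\mathcal N(0,1)$ be its normalised score. Put $\theta=\mathbb E[\nu v]$ and $\Omega'=\Omega-\theta\otimes\theta$. Then

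$$
\operatorname{sign}(\nu_i)v_i=s_i\theta+z_i,\qquad s_i=|\nu_i|,
$$

where the $z_i\sim\mathcal N(0,\Omega')$ are independent. Let $\mathcal N_0=\{i:y_i\ne\operatorname{sign}\nu_i\}$ and $\eta(w)^2=\langle w,\Omega'w\rangle$. With probability tending to one, $|\mathcal N_0|\le2n\epsilon$, $\max_i\|v_i\|\le n$, and

$$
h/4\le\#\{i:s_i\le h/n\}\le2h\qquad\text{for all }\sqrt{k_0}\le h\le n.\tag{C.1}
$$

**Lemma 10.** *(Sparse combinations)* With probability tending to one, the following holds for every integer $k\ge1$ and every $\alpha\in\mathbb R^n$ with at most $k$ non-zero entries. For all $w$,

$$
\Big|\Big\langle w,\sum\alpha_iz_i\Big\rangle\Big|\lesssim\sqrt k\,\big(\eta(w)+k^{-b/2}\|w\|\big)\|\alpha\|_2.\tag{C.2}
$$

For all $w\in\mathbb R\theta+\sum\alpha_iz_i$,

$$
\|w\|\gtrsim k^{(1-b)/2}\|\alpha\|_2,\qquad\eta(w)\gtrsim k^{1/2-b}\|\alpha\|_2.\tag{C.3}
$$

*Proof.* We use two Gaussian matrix bounds [20], each valid with probability at least $1-e^{-u^2/2}$.

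- A matrix with $k$ independent $\mathcal N(0,\Sigma)$ columns has norm at most $\sqrt{\operatorname{tr}\Sigma}+\|\Sigma\|^{1/2}(\sqrt k+u)$.
- A standard Gaussian $k'\times k$ matrix has least singular value at least $\sqrt{k'}-\sqrt k-u$.

Take $u=2\sqrt{k\log n}$, which allows a union bound over all supports and all $k$.

For (C.2), apply the first bound to the vectors $(\Omega'+k^{-b})^{-1/2}z_i$ and use Cauchy–Schwarz. Their covariance has norm at most $1$ and trace at most $Ck$.

For (C.3), project $w$ orthogonally to $\theta$, and project $\Omega'^{1/2}w$ orthogonally to $\Omega'^{1/2}\theta$. By interlacing, the corresponding images of $z_i$ have covariance eigenvalues at least $cj^{-b}$ and $cj^{-2b}$. Keep the top $k'=\lceil Ck\log n\rceil$ coordinates and apply the second bound. ∎

*Proof of Theorem 2.* Work on the events above, and suppose that $\hat w$ has error at most $\epsilon$. Write $R=\|\hat w\|$, $M=\langle\hat w,\theta\rangle\le CR$ and $\eta=\eta(\hat w)$.

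The signs of $\langle\hat w,v\rangle$ and $\nu$ differ with probability $\frac1\pi\arccos\big(M/\sqrt{M^2+\eta^2}\big)\le2\epsilon$. Therefore

$$
M>0,\qquad\eta\le C\epsilon M.\tag{C.4}
$$

Let $u_i$ be the margins. Optimality gives $\hat w=\sum\alpha_i(s_i\theta+z_i)$, with $|\alpha_i|=|\ell'(u_i)|/(2\lambda_n)$ and $R^2=\sum|\alpha_i|u_i$. Put

$$
S=\{i:u_i\le\log^2n\},\qquad k=\max(|S|,\lceil k_0\rceil).
$$

By (B.1), the terms outside $S$ in both sums are smaller than every power of $1/n$.

**Step 1: the norm.** By (C.3),

$$
R^2\lesssim1+\sqrt k\,\|\alpha_S\|_2\lesssim k^{b/2}(R+1).
$$

Hence $R\lesssim k^{b/2}$.

**Step 2: the overlap.** We claim that $M\lesssim n/k$. If $k=\lceil k_0\rceil$, this follows from Step 1.

Otherwise $S'=S\setminus\mathcal N_0$ has at least $k/2$ elements, and (C.1) gives $\sum_{S'}s_i\ge ck^2/n$. On $S'$ we have $Ms_i=u_i-\langle\hat w,z_i\rangle$. Sum this identity and use (C.2), Step 1 and (C.4) to get

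$$
Mk/n\lesssim1+\eta\lesssim1+\epsilon M .
$$

Since $k/n\ge n^\delta\epsilon$, the claim follows. With (C.4), it gives $\eta\lesssim n^{-\delta}$.

**Step 3: samples near the boundary.** Put $h=u_1n/(2\max(M,1))$. Then $k_0\le k\lesssim h\le n$. By (C.1), the set $I=\{i\notin\mathcal N_0:s_i\le h/n\}$ has between $h/5$ and $2h$ elements. There are two cases.

*At least $h/10$ elements of $I$ have margin above $u_1$.* These satisfy $\langle\hat w,z_i\rangle\ge u_1/2$. Apply (C.2) to their indicator vector, with sparsity parameter $\lceil hn^\delta\rceil$. Using $R\lesssim h^{b/2}$ and $\eta\lesssim n^{-\delta}$, we obtain

$$
1\lesssim n^{-\delta/2}+n^{-\delta(b-1)/2},
$$

which is false for large $n$.

*At least $h/10$ elements of $I$ have margin at most $u_1$.* These lie in $S$ and have $|\alpha_i|\ge c/\lambda_n$, by (B.1). So (C.3) gives $\eta\gtrsim h^{1-b}/\lambda_n$. Since $M\le n/h$ and $b<2$,

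$$
\epsilon\gtrsim\frac\eta M\gtrsim\frac{h^{2-b}}{n\lambda_n}\gtrsim\frac{k_0^{2-b}}{n\,k_0^{1-b}}=n^\delta\epsilon ,
$$

which is also false for large $n$.

Both cases are impossible, so the error of $\hat w$ exceeds $\epsilon$. ∎
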